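# A Polynomial-Time Approximation Scheme for the Number of Gross Errors Corrected by ℓ₁ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gross errors, of arbitrary location and size, the least absolute deviation estimator corrects for a given set of $N$ regressors in $\mathbb R^n$. Bako and Ohlsson gave a lower bound on this number that is computable in polynomial time. On well-spread data their bound loses a factor of order at least $\sqrt n$, and later moment certificates reduce the loss to a constant factor. We reduce it to $1+\varepsilon$. The new bound is deterministic and valid for every regressor matrix. For each fixed $\varepsilon$, it is within a factor $1-\varepsilon$ of the exact threshold and is computed in time polynomial in both $n$ and $N$, provided that the data have subexponential moments and that a spectral index of their cumulants is bounded. These conditions hold with polynomially many samples for regressors satisfying a Poincaré inequality, and for stable linear systems driven by independent subexponential inputs. The law of the data need not be known.

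## 1 Introduction

### 1.1 Problem and motivations

Suppose that we observe
$$y_t=x_t^\top\theta^o+f_t,\qquad t=1,\dots,N,$$
where $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ has rank $n\ge2$ and the nonzero $f_t$ are gross errors. The parameter vector is estimated by solving
$$\min_{\theta\in\mathbb R^n}\ \sum_{t=1}^N|y_t-x_t^\top\theta|.\tag{1}$$
We say that $X$ *corrects $k$ errors* if $\theta^o$ is the unique solution of (1) whenever at most $k$ of the $f_t$ are nonzero. The question is how large $k$ can be for a given $X$.

The main computable condition of Bako and Ohlsson [1] states that $X$ corrects $k$ errors if
$$k<\frac12\Big(1+\frac1{\xi(X)}\Big),\qquad 
\xi(X)=\max_t\min\Big\{\|\gamma\|_\infty:\ x_t=\sum_{j\ne t}\gamma_jx_j\Big\}.\tag{2}$$
Evaluating it takes $N$ linear programs, and in their low-dimensional experiments it is close to the exact threshold. This closeness does not persist as $n$ grows. The bound (2) never exceeds $N/(2\sqrt n)$ (Lemma 2), whereas Gaussian regressors with $N\gg n$ correct about $0.239N$ errors [2]. We look for a bound that remains both tractable and tight in high dimension.

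**Exact methods and convex relaxations.** The exact threshold can be found by a search that is exponential in $n$ [3], and computing the associated nullspace constant is NP-hard in general [4]. Juditsky and Nemirovski [5] and d'Aspremont and El Ghaoui [6] give linear and semidefinite relaxations. Bako [7] gives further computable bounds for a wider class of estimators. None of these relaxations is shown to approach the exact threshold.

**Moment certificates.** An upper bound $B$ on the fourth moments of all normalized projections of the data certifies any number of errors below $N/(4B)$ (Lemma 2). With polynomially many samples, sum-of-squares methods certify a constant $B$ for Gaussian laws [8], for laws satisfying a Poincaré inequality [9], and for subgaussian laws [10]. Sample sizes are refined in [11]. To our knowledge these are the strongest earlier guarantees for such classes, and they determine the threshold only up to a constant factor.

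Comparing empirical moments with those of a reference law, as in testable learning [12], can give more when the threshold of the reference law is known. This covers the Gaussian case, where all directions are equivalent. For other laws, finding the worst direction is a nonconvex problem in dimension $n$ even if the law is given.

**Contributions of this paper.** We solve that problem to any fixed accuracy.

- For every $X$, a deterministic algorithm returns an interval containing the exact threshold (Theorem 8). Its cost is polynomial in $n$ and $N$ when a computable index $K_D(X)$ is bounded. Under a moment growth condition, the ratio of the endpoints tends to one as the order $D$ increases, uniformly in $n$ and $N$.
- Both conditions hold for broad classes of static and dynamic data (Theorem 9). This yields a polynomial-time bound that is always valid, is never smaller than (2), and is within a factor $1-\varepsilon$ of the exact threshold on these classes (Corollary 10).

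As in [1], nothing is assumed about the locations, signs or sizes of the errors. The central fact is that polynomially many directions, which can be listed deterministically, approximately reproduce the first $D$ moments of every one-dimensional projection of the data.

Several ingredients are borrowed. Brandão and Harrow [13] approximate tensor norms by covering the image of a ball. Random contractions of tensors with bounded unfoldings appear in [14], and the link between Gaussian averages and low-dimensional approximation goes back to [15]. Matrix pessimistic estimators are from [16]. Repeated use of the Poincaré inequality on polynomials appears in [9], and semidefinite bounds for univariate moment problems in [17].

**Outline of this paper.** Section 2 constructs the bounds. Section 3 proves their tightness on static and dynamic data. Section 4 treats several outputs, Section 5 gives an example, and Section 6 concludes.

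### 1.2 Notations

*Norms.* For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ the nuclear norm. For tensors, $\|\cdot\|_F$ is the Frobenius norm.

*Tensors.* If $\kappa$ is a tensor of order $d$ on $\mathbb R^n$, then $\kappa[\eta]=\langle\kappa,\eta^{\otimes d}\rangle$. Its *unfolding* $\kappa^{(j)}$ is the $n^j\times n^{d-j}$ matrix whose rows are labelled by the first $j$ indices.

*Data.* The whitened regressors are $z_t=(XX^\top/N)^{-1/2}x_t$. For a unit vector $\eta$, let $\nu_\eta$ be the empirical distribution of the numbers $\eta^\top z_t$, and let $m_d(\eta)$ be its $d$-th moment. Thus $m_2(\eta)=1$. The cumulant tensors $\kappa_d$ of the data are the derivatives at $0$ of $\omega\mapsto\ln\big(\frac1N\sum_te^{\omega^\top z_t}\big)$. They are symmetric, and
$$m_d(\eta)=\sum_{\pi}\prod_{B\in\pi}\kappa_{|B|}[\eta],\tag{3}$$
where $\pi$ runs over the partitions of $\{1,\dots,d\}$.

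*Cost.* We count arithmetic operations, comparisons and square roots of real numbers. Rotating the $z_t$ is harmless, so whitening can be done by Gram–Schmidt orthogonalization.

## 2 Computable bounds on the number of correctable errors

### 2.1 The exact threshold

Let $\nu$ be a probability measure on $\mathbb R$ with $0<\int|y|\,d\nu<\infty$. Let $Q$ be the nonincreasing quantile function of $|y|$ on $(0,1)$. Define $\rho(\nu)>0$ by
$$\int_0^{\rho(\nu)}Q=\frac12\int_0^1Q.$$
The function $Q$ is positive on a neighbourhood of this root. Hence the root is unique and depends continuously on $Q\in L^1(0,1)$. Equivalently,
$$\rho(\nu)=\min\Big\{\nu_1(\mathbb R):\ \nu=\nu_1+\nu_2,\ \ \nu_1,\nu_2\ge0,\ \int|y|\,d\nu_1\ge\int|y|\,d\nu_2\Big\}.\tag{4}$$
Set $\rho(X)=\min_{\|\eta\|_2=1}\rho(\nu_\eta)$. The next lemma restates the classical nullspace condition [1, 5].

**Lemma 1 (Exact threshold).** *The matrix $X$ corrects $k$ errors if and only if $k<N\rho(X)$.*

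*Proof.* The inequality $k<N\rho(X)$ says that $\|v_J\|_1<\|v_{J^c}\|_1$ for all nonzero $v\in\operatorname{im}(X^\top)$ and all sets $J$ with $|J|\le k$. If it holds and $f$ is supported on such a set, then
$$\|f-v\|_1-\|f\|_1\ge\|v_{J^c}\|_1-\|v_J\|_1>0.$$
If it fails for some $v$ and $J$, take $f=v$ on $J$ and $f=0$ elsewhere. Then $\|f-v\|_1\le\|f\|_1$, so $\theta^o$ is not the unique solution. ∎

The following elementary estimates measure the loss in (2).

**Lemma 2 (Two comparisons).** *The bound (2) is at most $N/(2\sqrt n)$, while $\rho(X)\ge1/(4\max_\eta m_4(\eta))$.*

*Proof.* Put $\sigma=(1+1/\xi(X))^{-1}$. Every $v\in\operatorname{im}(X^\top)$ satisfies $|v_t|\le\xi(X)\sum_{j\ne t}|v_j|$, that is, $|v_t|\le\sigma\|v\|_1$. Apply this to column $t$ of the orthogonal projector $\Pi$ onto $\operatorname{im}(X^\top)$. It gives $\Pi_{tt}\le\sigma\sqrt{N\Pi_{tt}}$, so $n=\operatorname{tr}\Pi\le\sigma^2N^2$. This is the first claim.

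For $\nu_\eta$, the Cauchy–Schwarz inequality gives $\frac12\int_0^1 Q\le\sqrt{\rho(\nu_\eta)}$. Hölder's inequality gives $1\le(\int_0^1 Q)^{2}m_4(\eta)$. Together they prove the second claim. ∎

### 2.2 A short list of directions

In the next two lemmas, $A_1,\dots,A_n$ are symmetric $M\times M$ matrices, $M\ge2$, such that
$$\sum_{i=1}^nA_i^2\preceq I.\tag{5}$$
We write $A(\eta)=\sum_i\eta_iA_i$.

We use the following consequence of Lieb's concavity theorem [18, Sections 3 and 4]. If $H,B_1,\dots,B_q$ are symmetric and $\epsilon_1,\dots,\epsilon_q$ are independent uniform signs, then
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_s\epsilon_sB_s\Big)\le\operatorname{tr}\exp\Big(H+\frac12\sum_sB_s^2\Big).\tag{6}$$
Recall also that $\operatorname{tr}\exp$ is monotone for the order $\preceq$.

**Lemma 3 (Deterministic sketch).** *Let $L=\ln(4M^2)$ and let $q\ge L$ be an integer. In $2^q\operatorname{poly}(n,M,q)$ operations one can find $g_1,\dots,g_q\in\{\pm1\}^n$ such that $\sum_sA(g_s)^2\preceq10qI$ and*
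$$\Big\|\frac1q\sum_{s=1}^qA(g_s)\otimes A(g_s)-\sum_{i=1}^nA_i\otimes A_i\Big\|\le9\sqrt{L/q}.\tag{7}$$

*Proof.* We fix the coordinates $i=1,\dots,n$ in turn, for all $q$ vectors at once. After $i$ steps, put
$$S_s=\sum_{j\le i}g_{sj}A_j,\qquad Z=\sum_sS_s\otimes S_s-q\sum_{j\le i}A_j\otimes A_j,$$
$$W_i=\sum_{j>i}A_j^2,\qquad P_i=(5I-W_i)^{-1}.$$
By (5), $\frac15I\preceq P_i\preceq\frac14I$. With $\lambda=\sqrt{L/(20q)}$, define
$$\begin{aligned}\Phi_i={}&\frac{1}{Me^{q}}\operatorname{tr}\exp\Big(\sum_sS_sP_iS_s+qW_i\Big)\\&+\frac{1}{M^2e^{20q\lambda^2}}\sum_{\pm}\operatorname{tr}\exp\Big(\pm\lambda Z+10q\lambda^2(W_i\otimes I+I\otimes W_i)\Big).\end{aligned}$$
Then $\Phi_0\le3$. Whenever $\Phi_i\le4$, the first term gives
$$\sum_sS_s^2\preceq5\big(q+\ln(4M)\big)I\preceq10qI.\tag{8}$$
Assume $\Phi_i\le4$, and give the next coordinates independent uniform signs $\epsilon_s$. We show that $\mathbb E\Phi_{i+1}\le\Phi_i$. Write $T=A_{i+1}$ and $P=P_{i+1}$.

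*First term.* The new exponent is
$$\sum_sS_sPS_s+qTPT+qW_{i+1}+\sum_s\epsilon_s(C_s+C_s^\top),\qquad C_s=S_sPT.$$
Every square matrix $C$ satisfies $\frac12(C+C^\top)^2\preceq CC^\top+C^\top C$. Together with (8), this gives
$$\frac12\sum_s(C_s+C_s^\top)^2\preceq\sum_sS_sPT^2PS_s+\frac{10q}{16}T^2.$$
Moreover $TPT\preceq\frac14T^2$, and
$$P+PT^2P\preceq(P^{-1}-T^2)^{-1}=P_i.$$
The last inequality is $I+E\preceq(I-E)^{-1}$ for $E=P^{1/2}T^2P^{1/2}\prec I$. Since $\frac14+\frac{10}{16}<1$, the exponent produced by (6) is at most $\sum_sS_sP_iS_s+qW_i$, as required.

*Other terms.* The matrix $Z$ increases by $\sum_s\epsilon_sB_s$, where $B_s=T\otimes S_s+S_s\otimes T$. By (8),
$$\frac12\sum_sB_s^2\preceq\sum_s\big(T^2\otimes S_s^2+S_s^2\otimes T^2\big)\preceq10q\,(T^2\otimes I+I\otimes T^2).$$
As $W_{i+1}+T^2=W_i$, inequality (6) shows that these terms do not increase in expectation either.

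*Choice of signs.* Evaluate $\Phi_{i+1}$ to accuracy $1/(2n)$ for all $2^q$ choices and keep the best one. Then $\Phi_{i+1}\le\Phi_i+1/n$, so $\Phi_i\le4$ throughout. At $i=n$, (8) is the first claim. The bound $\Phi_n\le4$ also gives $\lambda\|Z\|\le L+20q\lambda^2=2L$. Thus $\|Z\|\le2\sqrt{20qL}\le9\sqrt{qL}$, which is (7). ∎

A sketch of dimension $q=O(\ln M)$ therefore achieves any fixed accuracy. A ball of that dimension can be searched exhaustively in polynomial time.

**Lemma 4 (Covering the sphere).** *Let $0<\alpha\le1/2$. In $M^{O(\alpha^{-7})}\operatorname{poly}(n)$ operations one can list a set $\mathcal N$ of unit vectors such that every unit vector $\eta$ has some $\eta'\in\mathcal N$ with $\|A(\eta-\eta')\|\le8\alpha$.*

*Proof.* Write $|\eta|_A=\|A(\eta)\|$. By (5) and the Cauchy–Schwarz inequality, $|\eta|_A\le\|\eta\|_2$. Take $q=\lceil81L/\alpha^4\rceil$.

Let $\Gamma_p$ be the set of points of $(\alpha/\sqrt p)\mathbb Z^p$ in the Euclidean unit ball. Rounding towards zero shows that every point of the ball is within $\alpha$ of $\Gamma_p$. A volume comparison gives $|\Gamma_p|\le(C_0/\alpha)^p$ with $C_0$ absolute, and the set can be listed coordinate by coordinate.

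*Case 1: $n\le10q/\alpha^2$.* Normalize the nonzero points of $\Gamma_n$. Every unit vector is within Euclidean distance $2\alpha$ of one of them, and their number is $M^{O(\alpha^{-7})}$.

*Case 2: $n>10q/\alpha^2$.* Apply Lemma 3 and set $G=q^{-1/2}[g_1\ \cdots\ g_q]$. Consider the compact convex set
$$\mathcal D=\big\{(\operatorname{tr}(A_iY))_{i\le n}:\ \|Y\|_*\le1\big\}.$$
We have $|\eta|_A=\max_{a\in\mathcal D}a^\top\eta$, so $\mathcal D$ lies in the unit ball. If $a\in\mathcal D$ corresponds to $Y$, then $\|G^\top a\|_2^2-\|a\|_2^2$ is the trace of the matrix in (7) multiplied by $Y\otimes Y$. Its absolute value is therefore at most $\alpha^2$, and
$$\big|\,\|G^\top a\|_2-\|a\|_2\big|\le\alpha\qquad(a\in\mathcal D).$$
This has two consequences. First, $|Gc|_A\le2\|c\|_2$ for all $c\in\mathbb R^q$. Second, by the minimax theorem, every unit vector $\eta$ satisfies
$$\min_{\|c\|_2\le1}|\eta-Gc|_A=\max_{a\in\mathcal D}\big(a^\top\eta-\|G^\top a\|_2\big)\le\alpha.$$
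Hence every unit $\eta$ has some $c\in\Gamma_q$ with $|\eta-Gc|_A\le3\alpha$.

For each $c\in\Gamma_q$, minimize the convex function $w\mapsto|w-Gc|_A$ over the unit ball to accuracy $\alpha$, and call the result $w_c$. For the point $c$ associated with $\eta$, we get $|w_c-Gc|_A\le4\alpha$ and so $|\eta-w_c|_A\le7\alpha$.

It remains to move $w_c$ to the sphere. Let $\zeta=\pm g_1/\sqrt n$, with the sign chosen so that $\zeta^\top w_c\ge0$. This is a unit vector, and $|\zeta|_A\le\sqrt{10q/n}\le\alpha$. For some $s\in[0,1]$ the vector $w_c+s\zeta$ has norm one. These vectors form $\mathcal N$. ∎

We apply the lemma to matrices built from the cumulants of the data.

**Definition 5 (Cumulant index).** For an even integer $D\ge4$, let
$$K_D(X)=\max\Big\{1,\ \max_{3\le d\le D}\|\kappa_d^{(1)}\|,\ \max_{3\le d\le D}\|\kappa_d^{(2)}\|\Big\}.$$

Like $\xi(X)$, this index depends only on the row space of $X$. For fixed $D$, a number $K\in[K_D(X),2K_D(X)]$ can be computed in $Nn^{O(D)}$ operations. Below, $c_D$ denotes constants depending only on $D$.

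**Proposition 6 (Representative directions).** *In at most $Nn^{c_DK_D(X)^{7D}}$ operations one can list a set $\mathcal N_D$ of at most $n^{c_DK_D(X)^{7D}}$ unit vectors such that every unit $\eta$ has some $\eta'\in\mathcal N_D$ with*
$$|m_d(\eta)-m_d(\eta')|\le1/D,\qquad0\le d\le D.\tag{9}$$

*Proof.* Take $K$ as above. For $3\le d\le D$, contract the first index of $\kappa_d$ with $\eta$ and arrange the result as an $n\times n^{d-2}$ matrix $T_d(\eta)$. With $e_i$ the coordinate vectors, the symmetry of $\kappa_d$ gives
$$\sum_iT_d(e_i)T_d(e_i)^\top=\kappa_d^{(1)}\kappa_d^{(1)\top},\qquad\sum_iT_d(e_i)^\top T_d(e_i)=\kappa_d^{(2)\top}\kappa_d^{(2)}.$$
Also $\|\kappa_1\|_2\le1$, because the data are whitened. Let $A(\eta)$ be block diagonal with blocks
$$\frac{\kappa_1^\top\eta}K\qquad\text{and}\qquad\frac1K\begin{bmatrix}0&T_d(\eta)\\T_d(\eta)^\top&0\end{bmatrix},\quad3\le d\le D.$$
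Then (5) holds, with $M\le n^{2D}$. Apply Lemma 4 with $\alpha=1/(8D^{D+2}K^D)$. This gives the stated size and cost.

Let $\eta,\eta'$ be unit vectors with $\|A(\eta-\eta')\|\le8\alpha$. Replacing $\eta$ by $\eta'$ in one argument at a time gives
$$|\kappa_d[\eta]-\kappa_d[\eta']|\le8dK\alpha$$
for $d=1$ and for $3\le d\le D$. The same bound holds for $d=2$, since $\kappa_2[\eta]=1-\kappa_1[\eta]^2$ on the sphere. All these cumulants are at most $K$ in absolute value. Each of the at most $d^d$ products in (3) therefore changes by at most $8dK^d\alpha$, and (9) follows. ∎

### 2.3 The one-dimensional problem

We next bound $\rho$ from below using approximate moments alone. Call $a=(a_0,\dots,a_D)$ *admissible* if the Hankel matrices
$$(a_{i+j})_{0\le i,j\le D/2}\qquad\text{and}\qquad(a_{i+j+1})_{0\le i,j<D/2}$$
are positive semidefinite. The moments of any nonnegative measure on $[0,\infty)$ are admissible.

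For a probability measure $\nu$ with finite moments $m_0,\dots,m_D$, let $r_D(\nu)$ be the minimum of $a_0^++a_0^-$ over admissible vectors $a^+,a^-,c^+,c^-$ subject to
$$\begin{gathered}a_1^++a_1^-\ge c_1^++c_1^-,\\ \big|a_d^++c_d^++(-1)^d(a_d^-+c_d^-)-m_d\big|\le1/D,\qquad0\le d\le D.\end{gathered}\tag{10}$$
This semidefinite program has a size depending only on $D$. All its variables are nonnegative. Those of even index $d$ are at most $m_d+1$, and those of odd index are bounded through $a_{2i+1}^2\le a_{2i}a_{2i+2}$. The feasible set is therefore compact.

**Lemma 7 (Validity and uniform convergence).**

*(i) If the moments of $\nu'$ up to order $D$ are within $1/D$ of those of $\nu$, then $r_D(\nu)\le\rho(\nu')$.*

*(ii) For all $b\ge1$ and $\varepsilon\in(0,1)$ there is $D_0(b,\varepsilon)$ such that, for every even $D\ge D_0$, we have $r_D(\nu)\ge(1-\varepsilon)\rho(\nu)$ whenever $m_2=1$ and*
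$$m_d\le(bd)^d,\qquad d=2,4,\dots,D.\tag{11}$$

*Proof.* (i) Take an optimal decomposition $\nu'=\nu_1+\nu_2$ in (4). Let $a^+$ and $a^-$ be the absolute moments of $\nu_1$ on $[0,\infty)$ and on $(-\infty,0)$. Define $c^\pm$ in the same way from $\nu_2$. These vectors satisfy (10), with objective value $\rho(\nu')$.

(ii) We use two classical results [19]. By Stieltjes' theorem, an infinite sequence whose truncations are all admissible is the moment sequence of a nonnegative measure on $[0,\infty)$. By Carleman's theorem, a measure on $\mathbb R$ with $\sum_jm_{2j}^{-1/(2j)}=\infty$ is determined by its moments.

Suppose the claim fails for measures $\nu^i$ and orders $D_i\to\infty$. For each fixed $d$, their $d$-th moments are bounded for large $i$. Along a subsequence, $\nu^i$ therefore converges weakly, and with all moments, to a probability measure $\nu$. This measure has $m_2=1$ and satisfies (11) for every even $d$, so it is determined by its moments. The quantile functions converge almost everywhere and are bounded in $L^2$. They therefore converge in $L^1$, and
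$$\rho(\nu^i)\to\rho(\nu)>0.$$

By the bounds stated after (10), a further subsequence makes every entry of the optimal vectors converge. Stieltjes' theorem represents the four limit sequences by measures on $[0,\infty)$. Reflect the two with superscript $-$ about the origin. Add the two measures coming from $a^\pm$ to obtain $\nu_1$, and the other two to obtain $\nu_2$.

Passing to the limit in (10) shows that $\nu_1+\nu_2$ has the moments of $\nu$, and hence equals $\nu$. It also shows that $\int|y|\,d\nu_1\ge\int|y|\,d\nu_2$. By (4),
$$\lim_ir_{D_i}(\nu^i)=\nu_1(\mathbb R)\ge\rho(\nu).$$
This contradicts $r_{D_i}(\nu^i)<(1-\varepsilon)\rho(\nu^i)$. ∎

### 2.4 Nearly matching conditions for exact recovery

With $\mathcal N_D$ from Proposition 6, define
$$\rho_D^-(X)=\min_{\eta\in\mathcal N_D}r_D(\nu_\eta),\qquad\rho_D^+(X)=\min_{\eta\in\mathcal N_D}\rho(\nu_\eta).$$

**Theorem 8 (Approximation of the exact threshold).** *Let $X$ have rank $n$ and let $D\ge4$ be even.*

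*(i) We have $\rho_D^-(X)\le\rho(X)\le\rho_D^+(X)$. Thus $X$ corrects $k$ errors if $k<N\rho_D^-(X)$, and does not if $k\ge N\rho_D^+(X)$.*

*(ii) The integers $k$ covered by these two conditions can be determined, without randomization, in at most $n^{c_DK_D(X)^{7D}}N\ln N$ operations.*

*(iii) If $D\ge D_0(b,\varepsilon)$ and $\nu_\eta$ satisfies (11) for every $\eta\in\mathcal N_D$, then*
$$\rho_D^-(X)\ge(1-\varepsilon)\rho_D^+(X)\ge(1-\varepsilon)\rho(X).$$

*Proof.* (i) Given a unit vector $\eta$, choose $\eta'$ as in (9). Lemma 7(i) gives $\rho(\nu_\eta)\ge r_D(\nu_{\eta'})\ge\rho_D^-(X)$. The upper bound holds because $\mathcal N_D$ consists of unit vectors. Lemma 1 then gives the statements about errors.

(ii) For each listed direction, sorting yields $\rho(\nu_\eta)$. The condition $r_D(\nu_\eta)>k/N$ is a semialgebraic condition on $(m_0,\dots,m_D,k/N)$ whose description depends only on $D$. By quantifier elimination it can be tested in $c_D$ operations. Bisection on $k$ and Proposition 6 give the stated cost.

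(iii) Apply Lemma 7(ii) to each listed direction. ∎

The value of $D_0$ is not needed to use the theorem. Both endpoints are valid for every $D$, so their ratio certifies the accuracy reached.

## 3 Tightness on static and dynamic data

We now show that $K_D(X)$ is bounded independently of $n$ in two general situations. Let the $x_t$ have a common law with $\Sigma=\mathbb E x_tx_t^\top$ nonsingular, and fix $\gamma\ge1$.

**A1 (Static data).** The $x_t$ are independent. The law of $\Sigma^{-1/2}x_t$ has a density $\varphi$ with respect to a probability measure $\mu_0$, where $\int\varphi^2d\mu_0\le\gamma$ and
$$\operatorname{Var}_{\mu_0}(p)\le\gamma\int\|\nabla p\|_2^2\,d\mu_0\quad\text{for all locally Lipschitz }p.\tag{12}$$
In this case put $\tau=1$.

**A2 (Dynamic data).** We have $x_t=\bar x+\sum_{s\ge0}H_su_{t-s}$, where the vectors $u_t$ are independent and identically distributed. Their entries are independent, centred, of unit variance, and have $d$-th absolute moments at most $(\gamma d)^d$ for all $d\geq1$. The quantity $\tau=\sum_s\|\Sigma^{-1/2}H_s\|$ is finite.

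Assumption A1 requires no product structure, and the density $\varphi$ allows conditioning $\mu_0$ on any event of probability at least $1/\gamma$. Assumption A2 covers stationary regressors of stable FIR and ARX models, linear or affine, with for instance Gaussian, uniform, Laplace or random binary inputs. For an FIR model with $n$ taps and one input, $\tau=n$.

**Theorem 9 (Dimension-free cumulant index).** *For all $\gamma\ge1$ and $\varepsilon\in(0,1)$ there are $D$ and $C$, depending only on $\gamma$ and $\varepsilon$, with the following property. Suppose that A1 or A2 holds, that $\beta\in(0,1)$, and that $N\ge C\tau^2n^{2D}/\beta$. Then, with probability at least $1-\beta$,*
$$K_D(X)\le C\qquad\text{and}\qquad\rho_D^-(X)\ge(1-\varepsilon)\rho(X).$$
*On the same event, $\rho(X)$ is bounded below by a positive constant depending only on $\gamma$.*

*Proof.* After a linear change of coordinates we may assume $\Sigma=I$. Let $x$ have the common law, and let $\bar\kappa_d$ be its cumulant tensors. We first prove that
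$$\mathbb E|\eta^\top x|^d\le(b_0d)^d\qquad(\|\eta\|_2=1,\ d\ge1),\tag{13}$$
$$\|\bar\kappa_d^{(j)}\|\le c_d\gamma^d\qquad(1\le j<d),\tag{14}$$
where $b_0\ge1$ depends only on $\gamma$.

*Part 1: the population bounds under A1.* Write $\mathbb E_0$ for expectation under $\mu_0$. A Poincaré inequality implies exponential concentration [20]. In particular, with $a=\mathbb E_0\eta^\top x$, the $L^d(\mu_0)$ norm of $\eta^\top x-a$ is $O(\sqrt\gamma\,d)$. By the Cauchy–Schwarz inequality, its $L^d$ norm under the law of $x$ is $O(\gamma d)$. Since $\mathbb E(\eta^\top x)^2=1$, we get $|a|=O(\gamma)$, and (13) follows.

Let $\Lambda(\omega)=\ln\mathbb E_0e^{\omega^\top x}$, which is analytic near $0$, and let $\kappa_d^0$ be the cumulants of $\mu_0$. Define the symmetric Appell tensors $\Psi_j(x)$ by
$$e^{\omega^\top x-\Lambda(\omega)}=\sum_{j\ge0}\frac1{j!}\Psi_j(x)[\omega].\tag{15}$$
Then $\Psi_0=1$, and $\mathbb E_0\Psi_j=0$ for $j\ge1$. For a symmetric tensor $U$ of order $j$, differentiating (15) in $x$ gives
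$$\partial_i\langle\Psi_j,U\rangle=j\,\langle\Psi_{j-1},U(e_i,\cdot)\rangle.$$
Applying (12) repeatedly yields
$$\mathbb E_0\langle\Psi_j,U\rangle^2\le\gamma^j(j!)^2\|U\|_F^2.\tag{16}$$
By symmetrization, (16) holds for every tensor $U$ of order $j$. Consequently $\mathbb E_0[\Psi_j\otimes\Psi_l]$, viewed as an $n^j\times n^l$ matrix, has norm at most $\gamma^{(j+l)/2}j!\,l!$.

Multiply (15) at $\omega$ and at $\omega'$ and take the expectation. The result is $\exp\big(\Lambda(\omega+\omega')-\Lambda(\omega)-\Lambda(\omega')\big)$. Comparing derivatives at zero gives, for $j,l\ge1$,
$$\mathbb E_0[\Psi_j\otimes\Psi_l]=\sum_\pi\bigotimes_{B\in\pi}\kappa^0_{|B|}.$$
Here $\pi$ runs over the partitions of the $j+l$ indices in which every block meets both the first $j$ and the last $l$ indices.

The partition with one block contributes $(\kappa^0_{j+l})^{(j)}$. Every other term is, up to permutations of rows and columns, a Kronecker product of unfoldings of lower-order cumulants, each with at least one row index and one column index. Spectral norms multiply under Kronecker products. Induction on $d=j+l$ therefore gives
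$$\|(\kappa_d^0)^{(j)}\|\le c_d\gamma^{d/2}\qquad(1\le j<d).$$

To pass to the law of $x$, put $F_j=\mathbb E_0[\varphi\Psi_j]$. By (16), $\|F_j\|_F\le\gamma^{(j+1)/2}j!\le\gamma^jj!$ for $j\ge1$. By (15),
$$\ln\mathbb Ee^{\omega^\top x}-\Lambda(\omega)=\ln\Big(1+\sum_{j\ge1}\frac1{j!}F_j[\omega]\Big).$$
Thus $\bar\kappa_d-\kappa_d^0$ is a fixed linear combination of symmetrized tensor products of the $F_j$, of total order $d$. Its Frobenius norm is at most $c_d\gamma^d$. This proves (14).

*Part 2: the population bounds under A2.* Let $h_1,h_2,\dots$ be the columns of all the matrices $H_s$. Then $\sum_ih_ih_i^\top\preceq I$ and $\|\bar x\|_2\le1$. Bernstein's inequality for sums of independent subexponential variables gives (13).

Cumulants add over independent summands. For $d\ge2$ we therefore have $\bar\kappa_d=\sum_i\chi_{d,i}h_i^{\otimes d}$, where the scalar input cumulants satisfy $|\chi_{d,i}|\le c_d\gamma^d$. Since $\|h_i\|_2\le1$, every tensor $U$ of order $j\ge1$ satisfies
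$$\sum_i\langle U,h_i^{\otimes j}\rangle^2\le\sum_i\|U^{(1)\top}h_i\|_2^2\le\|U\|_F^2.$$
For $U'$ of order $d-j\geq1$, the Cauchy–Schwarz inequality then gives $|\langle\bar\kappa_d,U\otimes U'\rangle|\le c_d\gamma^d\|U\|_F\|U'\|_F$. This is (14).

*Part 3: passage to the sample.* Fix an even $D\ge\max\{4,D_0(2b_0,\varepsilon)\}$. Below, $C_1,C_2,\dots$ depend only on $b_0$ and $D$, and under A2 also on $\gamma$. Every monomial $p$ of degree at most $D$ satisfies
$$\operatorname{Var}\Big(\frac1N\sum_tp(x_t)\Big)\le\frac{C_1\tau^2}N.\tag{17}$$
Under A1 this follows from independence and (13).

Under A2, replace $u_s$ by an independent copy. Each coordinate of $x_t$ changes by at most $C_2\|H_{t-s}\|$ in $L^{2D}$, where $H_j=0$ for $j<0$. By Hölder's inequality and (13), $p(x_t)$ changes by at most $C_3\|H_{t-s}\|$ in $L^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\Big(\sum_tp(x_t)\Big)\le C_3^2\sum_s\Big(\sum_{t=1}^N\|H_{t-s}\|\Big)^2\le C_3^2N\tau^2,$$
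which is (17).

There are at most $Dn^D$ nonconstant monomials of degree at most $D$. If $C$ is large enough, Chebyshev's inequality and a union bound show that, with probability at least $1-\beta$, all their sample means are within $\frac12n^{-D/2}$ of their expectations. Assume this event.

The sample moment tensors of order at most $D$ are then within $1/2$ of the population tensors in Frobenius norm. Each entry of a cumulant tensor is a fixed polynomial in moment entries, which are bounded by (13). Hence the sample cumulants are within $C_4n^{-D/2}$ of the $\bar\kappa_d$ entrywise, and within $C_4$ in Frobenius norm.

Finally, $XX^\top/N\succeq\frac12I$. Whitening therefore multiplies the unfolding norms and the largest directional moment of order $d$ by at most $2^{d/2}$. We obtain
$$K_D(X)\le2^{D/2}(c_D\gamma^D+C_4),\tag{18}$$
and, for every unit $\eta$ and $d=2,4,\dots,D$,
$$m_d(\eta)\le2^{d/2}\big((b_0d)^d+\tfrac12\big)\le(2b_0d)^d.$$
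Theorem 8(iii) and Lemma 2 complete the proof. ∎

**Corollary 10 (A tight polynomial-time bound).** *For fixed $\gamma$ and $\varepsilon$ there is a bound $p(X)$ with the following properties.*

1. *The condition $k<p(X)$ can be decided deterministically in time polynomial in $n$ and $N$, for every $X$ of rank $n$.*
2. *Every such $X$ corrects $k$ errors whenever $k<p(X)$, and $p(X)\ge\frac12(1+1/\xi(X))$.*
3. *Under the hypotheses of Theorem 9, with probability at least $1-\beta$, we have $p(X)\ge(1-\varepsilon)N\rho(X)$. The ratio of $p(X)$ to the bound (2) is then at least a constant multiple of $\sqrt n$.*

*Proof.* Take $D$ and $C$ from Theorem 9, and compute $K\in[K_D(X),2K_D(X)]$. If $K\le2C$, let $p(X)$ be the larger of (2) and $N\rho_D^-(X)$. Otherwise use (2), with $1/\xi(X)=0$ if a program defining $\xi(X)$ is infeasible. Apply Theorems 8 and 9 and Lemma 2. ∎

**Remark 11 (Log-concave regressors).** Klartag [21] proved that every log-concave law with covariance at most $I$ satisfies (12) with $\gamma=O(\ln n)$. For log-concave laws, Borell's lemma gives (13) with an absolute constant $b_0$. For independent samples, the order $D$ and the constants in Part 3 then depend only on $\varepsilon$, and (18) is polylogarithmic in $n$. So for every log-concave law, polynomially many samples allow the threshold to be certified within a factor $1-\varepsilon$ in quasi-polynomial time.

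## 4 Extension to multivariable systems

Let $y_t=\Theta^ox_t+f_t\in\mathbb R^m$, and estimate $\Theta^o$ by minimizing $\sum_t\|y_t-\Theta x_t\|_2$, as in [1]. The scalar and vector nullspace conditions are known to be equivalent [22]. We include the short argument.

**Corollary 12 (Several outputs).** *This estimator corrects every pattern of at most $k$ nonzero error vectors if and only if $k<N\rho(X)$. Theorems 8 and 9 and Corollary 10 therefore apply unchanged, for every $m$.*

*Proof.* Let $|J|\le k<N\rho(X)$ and let $\Delta\in\mathbb R^{m\times n}$ be nonzero. For a standard Gaussian vector $g$ we have $\Delta^\top g\ne0$ almost surely, and hence
$$\sum_{t\in J}|g^\top\Delta x_t|<\sum_{t\notin J}|g^\top\Delta x_t|.$$
Taking expectations gives $\sum_{t\in J}\|\Delta x_t\|_2<\sum_{t\notin J}\|\Delta x_t\|_2$. The triangle inequality concludes as in Lemma 1. For the converse, place the counterexample of Lemma 1 in a single output. ∎

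## 5 Illustration

The threshold depends on the input law, and the worst direction need not be an obvious one. Consider an FIR model with $n\ge6$ taps and independent uniform $\pm1$ inputs, and let $N\to\infty$.

- A direction with one nonzero tap has $\rho(\nu_\eta)=1/2$.
- A direction with many equal taps has a nearly Gaussian projection, and $\rho(\nu_\eta)\approx0.239$.
- A direction with six equal taps gives absolute values proportional to $6,4,2,0$, with probabilities $\frac2{64},\frac{12}{64},\frac{30}{64},\frac{20}{64}$. The first two values carry exactly half of the first absolute moment, so $\rho(\nu_\eta)\to7/32\approx0.219$.

The Gaussian threshold would thus be an invalid guarantee for these data. The bound (2) certifies a fraction of at most $1/(2\sqrt n)$. Corollary 10 certifies the true fraction up to the factor $1-\varepsilon$, without being told the input law or the structure of the regressors.

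## 6 Conclusion

We have given a deterministic polynomial-time approximation scheme for the worst-case number of gross errors corrected by ℓ₁ and sum-of-norms estimation. It applies to data with subexponential moments and a bounded cumulant index, and its bounds are valid for every regressor matrix.

The result has three limitations. First, the exponent in the running time is very large, so the scheme settles a question of complexity and is not yet a practical replacement for (2). Second, tightness is proved for sample sizes whose exponent in $n$ depends on $\varepsilon$. Some superlinear sample size is probably unavoidable, in view of the low-degree evidence against certifying well-spread Gaussian designs when $N\ll n^2$ [11, 23]. Third, Theorem 9 concerns regressors that the gross errors do not affect. If the errors feed back into the regressors, Theorem 8 still applies to the observed matrix, but we have no prior bound on its cumulant index.
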